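\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}

\title{Markov Chain Posterior Sampling with the Privacy of Exact Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If one record changes the log-likelihood by at most $\Delta$, an exact posterior sample satisfies $(\lambda,\lambda\Delta^2/2)$-Rényi differential privacy (RDP) and $2\Delta$-differential privacy (DP). Markov chain samplers are known to inherit such guarantees when they converge on every data set, which for nonconvex models is usually unknown or false. We remove this requirement at essentially no cost in privacy. Our mechanism is built from Metropolis or Gibbs steps. It is private on all data sets, whether or not the chain mixes, and it samples the posterior accurately on each data set where simulated tempering mixes. It achieves $(\lambda,O(\lambda\Delta^2))$-RDP for $\lambda=O(1/\Delta)$ in polynomial time. For any fixed $\sigma>0$, it achieves $((2+\sigma)\Delta,\delta)$-DP in time that is also polynomial in $1/\delta$. These privacy bounds do not involve the dimension, the number of records, the range of the likelihood, or a warm start. A query lower bound shows that polynomial dependence on $1/\delta$ is necessary, and that the range of orders is optimal up to a logarithmic factor.
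\end{abstract}

\section{Introduction}

A privacy guarantee protects people only if it describes the computation that is actually run. This is a particular concern for methods whose privacy comes from sampling a complicated distribution, since the sampler is often a heuristic.

Posterior sampling is the main example. When each record has a bounded effect on the log-likelihood, one draw from the posterior is differentially private, whatever the model \cite{mcsherry,dimitrakakis,wang}. In practice the draw is made by Markov chain Monte Carlo (MCMC), and a chain that has not converged can be far less private than its target \cite{heller}. Geumlek, Song and Chaudhuri \cite{geumlek}, who began the study of posterior sampling under Rényi differential privacy, used MCMC in their experiments and left its privacy open.

For log-concave posteriors this gap has since been closed by proving convergence. That route cannot work in general. Privacy is a statement about all data sets, and in expressive models some data sets encode NP-hard problems. Testing convergence on the data at hand is also intractable \cite{bhatnagar}. So an analyst whose sampler works well on the real data has had no general way to claim the privacy of the posterior it samples.

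We give one. Our mechanism has the privacy of exact sampling, up to a constant factor for RDP and up to a factor arbitrarily close to one for approximate DP. Mixing is needed only for accuracy, and only on the observed data. We also show that its restrictions on the Rényi order and on $\delta$ are essentially unavoidable.

The mechanism does not try to certify convergence. It runs a tempering chain from the prior to a candidate output, and checks that the chain can find its way back. Candidates that pass follow the posterior, reweighted toward the region that the chain can both enter and leave. This region may miss most of the posterior. We prove, however, that when few trips are lost it is almost the same region for neighboring data sets. We also prove that the rate of lost trips changes only by a factor $e^{O(\Delta)}$ between neighbors, so this rate can itself be tested privately.

\section{Background}

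\subsection{Privacy Model.}
Data sets $\X,\X'$ of $n$ records are \emph{neighboring} if one is obtained from the other by replacing a record. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

\begin{definition}[DP \cite{dwork}]
A mechanism $\calA$ is $(\epsilon,\delta)$-DP if $\Pr[\calA(\X)\in E]\le e^\epsilon\Pr[\calA(\X')\in E]+\delta$ for all events $E$ and all neighbors $\X,\X'$.
\end{definition}

\begin{definition}[RDP \cite{mironov}]
For $\lambda>1$ let $I_\lambda(P'\|P)=\int(dP'/dP)^\lambda dP$ and $D_\lambda=\frac1{\lambda-1}\log I_\lambda$. A mechanism $\calA$ is $(\lambda,\epsilon)$-RDP if $D_\lambda(\calA(\X')\|\calA(\X))\le\epsilon$ for all neighbors $\X,\X'$.
\end{definition}

A $(\lambda,\epsilon)$-RDP mechanism is $(\epsilon+\frac{\log(1/\delta)}{\lambda-1},\delta)$-DP for every $\delta\in(0,1)$ \cite{mironov}.

\subsection{Posterior Sampling.}
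Let $\pi_0$ be a prior that we can sample, on a standard Borel space $\Theta$. Let $U_\X$ be the negative log-likelihood, and put
\[
\pi_{\X,\beta}(d\theta)\propto e^{-\beta U_\X(\theta)}\pi_0(d\theta),\qquad 0\le\beta\le1 .
\]
The target is the posterior $\pi_{\X,1}$. Our only assumption on the model, in force throughout, is the following.

\begin{assumption}\label{as:bounded}
There are public numbers $\Delta\in(0,1]$ and $B\ge1$ such that $0\le U_\X\le B$ for all $\X$, and $|U_\X-U_{\X'}|\le\Delta$ for all neighbors $\X,\X'$.
\end{assumption}

If $U_\X$ is a sum of per-record losses with values in $[0,\Delta]$, we may take $B=\max\{1,n\Delta\}$. This is the setting of the exponential mechanism \cite{mcsherry} and of one-posterior sampling \cite{wang}. An exact draw from $\pi_{\X,1}$ is $(2\Delta,0)$-DP and $(\lambda,\lambda\Delta^2/2)$-RDP \cite{mcsherry,cesar}. These are our benchmarks.

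\subsection{Related Work.}
The privacy of exact posterior draws is studied in \cite{dimitrakakis,wang,minami,geumlek}, and recently in a unified Rényi framework in \cite{zhou}. Such guarantees pass to an approximate sampler through a convergence bound that is uniform over data sets \cite{wang,minami,bertazzi}. Efficient samplers of this kind exist for log-concave targets \cite{ganesh,gopi,lin}. A second approach makes every step private and composes, so the privacy cost grows with the length of the run \cite{foulds,heikkila}. A third bounds the privacy of the last iterate of a noisy gradient method, using convexity \cite{chourasia,altschuler}, a bounded domain \cite{asoodeh}, or conditions on the drift \cite{bertazzi}. None of these recovers the privacy of exact sampling in polynomial time for a general model.

Two works are closest to ours. Seeman, Reimherr and Slavković \cite{seeman} use regeneration to sample the exponential mechanism exactly. They need a uniformly ergodic chain, with a minorization constant that deteriorates in high dimension. Neel, Roth and Wu \cite{neel} put forward the goal that we adopt: privacy should hold always, and accuracy whenever a heuristic succeeds. They reach it for optimization heuristics that can certify their answers. An MCMC sampler provides no such certificate.

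Several ingredients are borrowed. Simulated tempering is due to \cite{marinari,geyer}, and regeneration at its hottest level appears in \cite{geyer}. We learn the level weights one at a time, as in \cite{ge}. Round trips are a familiar tuning diagnostic \cite{katzgraber}, and testing before releasing follows \cite{dworklei}. The proofs use the Dirichlet principle for electrical networks \cite{lyons} and a Bellman function argument in the style of \cite{carbonaro}.

\section{RDP Mechanisms based on Simulated Tempering}

\subsection{Background: Reversible Kernels and Tempering}

For each $\X$ and $\beta$, let $K_{\X,\beta}$ be a Markov kernel that is reversible for $\pi_{\X,\beta}$. Its \emph{flow} is the symmetric measure
\[
\Gamma_{\X,\beta}(d\theta,d\theta')=e^{-\beta U_\X(\theta)}\pi_0(d\theta)K_{\X,\beta}(\theta,d\theta')\qquad\text{on }\{\theta\ne\theta'\}.
\]

\begin{definition}
The kernels are \emph{stable} if $\Gamma_{\X,\beta}\le e^{3\Delta}\Gamma_{\X',\beta}$ for all $\beta$ and all neighbors $\X,\X'$. They are \emph{weakly stable} if this inequality holds after integrating $(f(\theta)-f(\theta'))^2$, for every bounded $f$.
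\end{definition}

Stability concerns a single step and says nothing about mixing. The standard samplers have it automatically.

\begin{observation}\label{obs:kernels}
Metropolis--Hastings with a data-independent proposal, random-scan block Gibbs sampling, and hit-and-run are stable. Exact slice sampling along a random line or coordinate is weakly stable.
\end{observation}

Let $J=\lceil B\rceil$. Take \emph{weights} $z_0=1$ and $z_{i+1}\in[z_i/e,z_i]$, and put $w_i=e^{-iU_\X/J}/z_i$. For $j\le J$, \emph{ladder $j$} is a Markov chain on $\Omega=\{0,\dots,j\}\times\Theta$, with an additional exit state $o$. From $(i,\theta)$ it moves as follows.
\begin{itemize}
\item With probability $1/2$ it updates $\theta$ using $K_{\X,i/J}$.
\item With probability $1/4$ each it proposes level $i'=i\pm1$, and accepts with probability $\min\{1,w_{i'}(\theta)/w_i(\theta)\}$. A proposal of level $j+1$ is rejected. A proposal of level $-1$ takes the chain to $o$.
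\end{itemize}
Moves within $\Omega$ are reversible for the measure $m$ that equals $w_i\pi_0$ on level $i$. The \emph{exact weights} are $\zeta_i=\int e^{-iU_\X/J}d\pi_0$, and they give every level mass one. The mechanism does not know them.

\begin{definition}
A data set $\X$ is \emph{$\tau$-annealable} if for each $j\le J$, ladder $j$ with the exact weights, started from $m/(j+1)$, reaches $o$ in at most $\tau$ steps in expectation.
\end{definition}

This is the sense in which we ask tempering to mix. It allows multimodal posteriors, because the chain may change modes at a high temperature. It holds in particular when the individual kernels mix.

\begin{observation}\label{obs:gap}
If every $K_{\X,i/J}$ has spectral gap at least $1/\tau_0$, where $\tau_0\ge1$, then $\X$ is $CJ^2\tau_0$-annealable.
\end{observation}

\subsection{Mechanisms and Privacy Guarantees}

The basic operation is Algorithm~\ref{alg:trip}.

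\begin{algorithm}[H]
\caption{Round Trip}\label{alg:trip}
\begin{algorithmic}[1]
\REQUIRE A ladder and a rate $q\in(0,1]$.
\STATE Draw independent $t_1,t_2$ with $\Pr[t_i\ge t]=(1+q)^{-t}$ for $t=0,1,\dots$.
\STATE Start at $(0,\theta)$ with $\theta\sim\pi_0$ and take $t_1$ steps. Whenever $o$ is reached, start afresh at once in the same way. Let $x$ be the resulting state and $W$ the number of starts.
\STATE From $x$, take up to $t_2$ further steps. The trip \emph{returns} if it reaches $o$, and is \emph{lost} otherwise.
\end{algorithmic}
\end{algorithm}

Let $h(x)$ be the probability of returning from $x$, with $h(o)=1$, and define
\[
Z=\int h\,dm,\qquad Q=\int h(1-h)\,dm .
\]
By reversibility, the same function $h$ describes where the outward journey ends.

\begin{observation}\label{obs:trip}
Each start is the last one of its trip, and ends in $dx$, with probability $4q\,h(x)m(dx)$. Hence $W$ is geometric with mean $1/(4qZ)$, a trip is lost with probability $Q/Z$, and a trip returns from $dx$ with probability $h(x)^2m(dx)/Z$.
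\end{observation}

On level $J$, the measure $h^2m$ is proportional to the posterior reweighted by $h^2$. So we need to know how $h$ depends on the data. Call two ladders with the same $j$ and $q$ \emph{weakly $\alpha$-close} if their measures $m,m'$ agree within a factor $e^{\alpha}$, and so do their Dirichlet forms. Call them \emph{$\alpha$-close} if their flows also agree within this factor. (The form and flow of a ladder are written out in Appendix~\ref{app:ladder}.) For $\mu\ge1$ let
\[
G_\mu(r)=r^\mu-1\quad(r\ge1),\qquad G_\mu(r)=\mu(1-r)\quad(0<r\le1).
\]

\begin{theorem}\label{thm:stability}
Let $\alpha\le5$.
\begin{enumerate}
\item[(i)] For weakly $\alpha$-close ladders, $Z'\le e^\alpha Z$, $Q'\le e^{5\alpha}Q$, and $\int(h-h')^2dm\le C\alpha^2Q$.
\item[(ii)] For $\alpha$-close ladders and $\mu\ge1$ with $\mu(e^\alpha-1)\le1/20$,
\[
\int h^2\,G_\mu(h'/h)^2\,dm\le C\mu^2\alpha^2Q .
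\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:stability} holds for every $q$ and assumes no mixing. Its bounds scale with $Q$, which can be estimated by counting lost trips. This factor also lets us learn the weights without spending privacy on each level. When $Q$ is small, a change in the earlier weights has only a small effect on the next estimate, so the sensitivities do not accumulate. The weights are never released.

\begin{algorithm}[H]
\caption{Round-Trip Posterior}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\X$; parameters $\gamma,\eta,q,N,T$; a function $a:(0,\infty)\to(0,1)$. To \emph{give up} means to release a fresh draw from $\pi_0$ and stop. Give up whenever the total number of steps would exceed $T$.
\STATE With probability $\gamma$, give up. Otherwise set $z_0=1$.\label{line:floor}
\FOR{$j=0,\dots,J$}
\STATE Run $N$ round trips on ladder $j$. Set $\hat Z_j=N/(4q\sum W)$ and $\hat Q_j=\hat Z_j\cdot(\text{fraction lost})$.
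\STATE Set $\hat A_j=\frac{z_j\hat Z_j}{N}\sum e^{-U_\X(\theta)/J}$, summing over trips that return from a state $(j,\theta)$.
\STATE If $j<J$, set $z_{j+1}=\operatorname{median}\{z_j/e,\ \hat A_j,\ z_j\}$.
\ENDFOR
\STATE Set $\hat S=\max_j(\hat Q_j+\eta\hat Z_j)$. With probability $1-a(\hat S)$, give up.\label{line:test}
\STATE Run round trips on ladder $J$ until one returns from a state $(J,\theta)$, and release $\theta$. Before every start within these trips, give up with probability $4q\gamma/(1+4q\gamma)$.\label{line:final}
\end{algorithmic}
\end{algorithm}

The analyst chooses an accuracy $\gamma\in(0,1/10)$ and a guess $\tau\ge1$. A wrong guess affects only accuracy. Given $\sigma\in(0,1]$, call $(\delta_0,s,s_*,a)$ \emph{admissible} if $a$ is nonincreasing and
\begin{equation}\label{eq:admissible}
0<s_*\le s\le c\sigma^2\gamma,\qquad a(s)\le\delta_0\le\gamma,\qquad a(s_*)\ge1-\gamma .
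\end{equation}
The remaining parameters are then
\begin{equation}\label{eq:params}
\eta=\frac{s_*}{4(J+1)},\quad q=\frac{\eta}{8\tau},\quad \xi=\frac{\Delta\eta}{8},\quad
N=\Big\lceil \frac{C}{\xi^2}\log\frac{J+1}{\delta_0}\Big\rceil,\quad T=\Big\lceil\frac{8(J+2)N}{q}\Big\rceil .
\end{equation}
In parameter choices, $c$ is sufficiently small and $C$ is sufficiently large.

\begin{theorem}[Accuracy]\label{thm:accuracy}
For any admissible choice and any $\tau$-annealable $\X$, the output of Algorithm~\ref{alg:main} is within total variation distance $9\gamma$ of the posterior $\pi_{\X,1}$.
\end{theorem}

\begin{theorem}[Rényi privacy]\label{thm:rdp}
Suppose the kernels are stable. Let $L=J+\log(3/\gamma)$ and $\sigma=1$, and make the admissible choice
\[
\delta_0=\Delta^2e^{-2L/\Delta},\qquad s=c\gamma,\qquad s_*=\frac{\gamma s}{\log(1/\delta_0)},\qquad a(S)=\delta_0^{S/s}.
\]
Then Algorithm~\ref{alg:main} is $(\lambda,C\lambda\Delta^2)$-RDP simultaneously for all $2\le\lambda\le c/\Delta$. It always stops within $T=O(\tau L^8/(\gamma\Delta)^6)$ steps.
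\end{theorem}

Theorem~\ref{thm:rdp} covers all pairs of neighbors, including those on which the kernels mix exponentially slowly or are reducible. The number of steps can be padded to $T$, so that it reveals nothing.

\subsection{Extension: Matching the Constant of Exact Sampling}

A more slowly varying acceptance function recovers the constant $2$ of exact sampling. This version also covers slice sampling.

\begin{theorem}\label{thm:dp}
Suppose the kernels are weakly stable. Let $\sigma\in(0,1]$, $\delta\in(0,1)$ and $\kappa=c\sigma$, and make the admissible choice
\[
\delta_0=\frac{\gamma\delta}{200},\qquad s=c\sigma^2\gamma\delta^2,\qquad s_*=s(\gamma\delta_0)^{1/\kappa},\qquad a(S)=\frac{1}{1+(S/s)^\kappa/\delta_0}.
\]
Then Algorithm~\ref{alg:main} is $((2+\sigma)\Delta,\delta)$-DP. It always stops within $T=\tau\cdot\mathrm{poly}(B,1/\Delta)\cdot(\gamma\delta)^{-O(1/\sigma)}$ steps.
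\end{theorem}

As $\gamma,\delta\to0$, no accurate sampler can improve on the constant $2$ or on the rate $\lambda\Delta^2$. To see this, take $\Theta=\{0,1\}$ with $U_\X=(0,\Delta)$ and $U_{\X'}=(\Delta,0)$. The ratio of the two posterior probabilities of $0$ tends to $e^{2\Delta}$ as $\pi_0(0)\to0$. For the uniform prior, the divergence has order $\lambda\Delta^2$ when $\lambda\le1/\Delta$.

\subsection{Extension: Private Optimization by Annealing}

Theorems~\ref{thm:accuracy} and~\ref{thm:dp} also make the exponential mechanism available for problems that are hard only in the worst case.

\begin{corollary}
Let $\Theta$ be finite, let $\pi_0$ be uniform, and let the losses $\ell(\theta,x)$ lie in $[0,1]$. For $\epsilon\le3$ put $U_\X=\frac\epsilon3\sum_i\ell(\cdot,x_i)$. With weakly stable kernels there is an $(\epsilon,\delta)$-DP mechanism that takes $\tau\cdot\mathrm{poly}(n,1/\epsilon,1/\delta,1/\gamma)$ steps and has the following property. On every $\tau$-annealable $\X$, with probability at least $1-10\gamma$, its output has average loss within $3\log(|\Theta|/\gamma)/(\epsilon n)$ of the minimum.
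\end{corollary}

This follows by taking $\sigma=1$ and $\Delta=\epsilon/3$, since the posterior gives mass at most $\gamma$ to the set where $U_\X>\min U_\X+\log(|\Theta|/\gamma)$.

\section{Limits of Black-Box Posterior Sampling}

Exact sampling has $\delta=0$ and is private at every Rényi order. We now show that an efficient general sampler cannot share these two properties.

\subsection{Background: The Query Model}

Let $\Theta$ be finite. A record is an arbitrary loss function $\Theta\to[0,\Delta]$, and $U_\X$ is the sum of the $n$ records. A \emph{$T$-query mechanism} knows $\Theta$, the prior and a Metropolis proposal, and has unlimited computation. It accesses the data by choosing a point $\theta$ and receiving all $n$ losses there, at most $T$ times in every execution. Algorithm~\ref{alg:main} with Metropolis kernels is an $O(T)$-query mechanism.

\subsection{Tightness of the Privacy Guarantees}

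\begin{theorem}\label{thm:lower}
Let $\bar\epsilon=\min\{\epsilon,1\}$, $0<\Delta\le\bar\epsilon$ and $0<\delta<\bar\epsilon/5$. There are a finite $\Theta$, a prior, a proposal, and values $n$ and $\tau$, with $B=n\Delta$ and $\tau$ polylogarithmic in $1/\delta$, for which the following holds. If an $(\epsilon,\delta)$-DP $T$-query mechanism is within total variation distance $1/10$ of the posterior on every $\tau$-annealable data set, then
\[
4(T+1)\ge\Big(\frac{\bar\epsilon}{5\delta}\Big)^{\Delta/(5\epsilon)} .
\]
\end{theorem}

For $\epsilon=O(\Delta)$ this is a positive power of $\bar\epsilon/\delta$, so Theorem~\ref{thm:dp} must depend polynomially on $1/\delta$. Also, a $(\lambda,1)$-RDP mechanism with $\lambda\ge2$ is $(3,e^{-\lambda})$-DP. For large $\lambda\Delta$ it therefore needs $e^{\Omega(\lambda\Delta)}$ queries on a model with $B,\tau=\mathrm{poly}(\lambda)$. A budget of $\mathrm{poly}(\tau,B,1/\Delta)$ queries thus permits only orders $\lambda=O(\Delta^{-1}\log(2/\Delta))$. The range in Theorem~\ref{thm:rdp} is optimal up to this logarithm.

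\section{Conclusion}

The privacy of exact posterior sampling can be obtained from MCMC without a proof of convergence. The price is paid in computation, and a polynomial price in $1/\delta$ is unavoidable for black-box mechanisms with a fixed query budget.

The results are theoretical. Our step counts are linear in $\tau$, but the other polynomial factors are large and we have not optimized them. The stability condition excludes proposals that are tuned arbitrarily on the private data. Finally, passing the round-trip test does not show that the output is accurate, since the chain may never have seen an important mode.

\appendix
\section{Appendix}

\subsection{Proofs for Kernels and Ladders}\label{app:ladder}

Let $P$ be the transition kernel of a ladder, from $\Omega$ to $\Omega\cup\{o\}$. Its flow is $\Gamma(dx,dy)=m(dx)P(x,dy)$ for $x\in\Omega$ and $y\ne x$, extended symmetrically to pairs $(o,y)$. Thus $\Gamma$ equals $\Gamma_{\X,i/J}/(2z_i)$ within level $i$, equals $\frac14\min\{w_i,w_{i+1}\}\pi_0$ between levels $i$ and $i+1$, and equals $\frac14\pi_0$ between level $0$ and $o$. The Dirichlet form is
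\[
\calE(f,\psi)=\frac12\iint(f(x)-f(y))(\psi(x)-\psi(y))\,\Gamma(dx,dy),\qquad \calE(f)=\calE(f,f).
\]
For bounded $f,\psi$ with $\psi(o)=0$, symmetry gives $\calE(f,\psi)=\int\psi\,(f-Pf)\,dm$.

Since $w_{i+1}/w_i\in[1/e,e]$, each step goes down a level with probability at least $1/(4e)$. So the exit time $T_o$ has bounded mean, and $h(x)=\E_x(1+q)^{-T_o}$ is bounded away from zero. From $(1+q)h=Ph$ we obtain
\begin{equation}\label{eq:weak}
\calE(h,\psi)=-q\int h\psi\,dm\quad\text{whenever }\psi(o)=0,\qquad\text{and so}\qquad \calE(h)=qQ .
\end{equation}

\begin{proof}[Proof of Observation~\ref{obs:kernels}]
For Metropolis--Hastings with proposal $R$, let $p(\theta,\theta')$ be the density of $\pi_0(d\theta)R(\theta,d\theta')$ with respect to a symmetric measure. The flow has density $\min\{e^{-\beta U_\X(\theta)}p(\theta,\theta'),e^{-\beta U_\X(\theta')}p(\theta',\theta)\}$, which changes by a factor of at most $e^\Delta$.

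For a Gibbs update, let $K_0(\theta,\cdot)$ be the conditional law of the prior given the coordinates outside the block. For hit-and-run, condition instead on the line through $\theta$ in the chosen direction. The flow is
\[
\frac{e^{-\beta U_\X(\theta)}e^{-\beta U_\X(\theta')}}{(K_0e^{-\beta U_\X})(\theta)}\,\pi_0(d\theta)K_0(\theta,d\theta'),
\]
which changes by a factor of at most $e^{3\Delta}$. Averaging over blocks or directions preserves this bound.

For slice sampling, let $g_\X$ be the Lebesgue density of $e^{-\beta U_\X}\pi_0$. The sampler draws a height $t$ uniformly from $(0,g_\X(\theta))$, and then a uniform point of $\{g_\X>t\}$ on the chosen line. A line $l$ contributes
\[
2\int_0^\infty\min_{b\in\mathbb R}\int_{l\cap\{g_\X>t\}}(f-b)^2\,dt
\]
to $\iint(f(\theta)-f(\theta'))^2d\Gamma_{\X,\beta}$. The inner minimum increases with the set, and $\{g_\X>t\}\subseteq\{g_{\X'}>e^{-\Delta}t\}$. Rescaling $t$ gives a factor $e^\Delta$.
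\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:gap}]
Use the exact weights and let $f(x)=\E_xT_o$, so that $f-Pf=1$ and $f(o)=0$. Write $f_i=f(i,\cdot)$ and $\pi_i=\pi_{\X,i/J}$, and let $\mu_i$ and $V_i$ be the mean and variance of $f_i$ under $\pi_i$. Then $\calE(f)=\sum_i\mu_i$ and $\sum_iV_i\le2\tau_0\calE(f)$. The measure $\min\{\pi_i,\pi_{i+1}\}$ has mass at least $1/e$, so
\[
(\mu_{i+1}-\mu_i)^2\le3e\Big(V_i+V_{i+1}+\int(f_{i+1}-f_i)^2\,d\min\{\pi_i,\pi_{i+1}\}\Big).
\]
Also $\mu_0^2\le4\calE(f)$. Summing gives $\mu_0^2+\sum_i(\mu_{i+1}-\mu_i)^2\le C\tau_0\calE(f)$. By Cauchy--Schwarz, $(\sum_i\mu_i)^2\le C(j+1)^3\tau_0\calE(f)$. Hence $\sum_i\mu_i/(j+1)\le C(j+1)^2\tau_0$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:trip}]
The clock $t_1$ expires before each step with probability $q/(1+q)$, independently. Let $P_\Omega$ be $P$ restricted to $\Omega$, and let $k(x)=P(x,\{o\})$. The starting law has density $4k$ with respect to $m$, and $P_\Omega$ is symmetric for $m$. So the probability that the clock expires in $dx$ before $o$ is reached has density
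\[
4q\sum_{t\ge0}(1+q)^{-t-1}P_\Omega^tk=4qh .
\]
Successive starts are independent, and the remaining claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}

Put $b=e^\alpha-1$. We change the flow and the measure separately. Run the primed chain $(x_t)$ with the state-dependent rate $\tilde q=q\,dm/dm'$, and define
\[
\tilde h(x)=\E'_x\prod_{t<T_o}(1+\tilde q(x_t))^{-1},\qquad \tilde h(o)=1 .
\]
This function is bounded away from zero and satisfies $(1+\tilde q)\tilde h=P'\tilde h$. Therefore
\begin{equation}\label{eq:weaktilde}
\calE'(\tilde h,\psi)=-q\int\tilde h\psi\,dm\quad\text{whenever }\psi(o)=0 .
\end{equation}
Bernoulli's inequality gives $(1+q)^{e^{-\alpha}}\le1+\tilde q\le(1+q)^{e^\alpha}$. Jensen's inequality then gives $(h')^{e^\alpha}\le\tilde h\le(h')^{e^{-\alpha}}$. Thus
\begin{equation}\label{eq:power}
h'=\tilde h^{\chi}\ \text{ for some function }\chi\in[e^{-\alpha},e^\alpha],\qquad\text{and so}\qquad 1-h'\le e^\alpha(1-\tilde h).
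\end{equation}
We will also use the inequality between the geometric and logarithmic means, in the form
\begin{equation}\label{eq:logmean}
y\log^2(1/y)\le(1-y)^2\qquad(0<y\le1).
\end{equation}

\paragraph{Part (i).}
By \eqref{eq:weak}, $h$ minimizes $\calE(f)+q\int f^2dm$ over bounded $f$ with $f(o)=1$, and the minimum is $qZ$. Using $h$ as a competitor in the primed problem gives $Z'\le e^\alpha Z$.

We have $|\calE(f)-\calE'(f)|\le b\,\calE'(f)$ for all $f$. By polarization, $|\calE(f,\psi)-\calE'(f,\psi)|\le b\sqrt{\calE'(f)\calE'(\psi)}$. Take $\psi=\tilde h-h$ and subtract \eqref{eq:weak} from \eqref{eq:weaktilde}:
\[
\calE'(\psi)+q\int\psi^2dm=\calE(h,\psi)-\calE'(h,\psi)\le b\sqrt{\calE'(h)\calE'(\psi)} .
\]
It follows that both terms on the left are at most $b^2\calE'(h)$, and $\calE'(h)\le e^\alpha qQ$. Writing $\tilde Q=\int\tilde h(1-\tilde h)\,dm=\calE'(\tilde h)/q$, we get
\begin{equation}\label{eq:flowstep}
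\int(\tilde h-h)^2dm\le b^2e^\alpha Q,\qquad \tilde Q\le(1+b)^2\calE'(h)/q\le e^{3\alpha}Q .
\end{equation}

Next, evaluate $\calE'(\tilde h,h')$ in two ways: by \eqref{eq:weaktilde} with $\psi=h'-1$, and by the primed form of \eqref{eq:weak} with $\psi=\tilde h-1$. This gives $\int\tilde h(1-h')\,dm=\int h'(1-\tilde h)\,dm'$. Using \eqref{eq:power} twice,
\[
Q'\le e^\alpha\int h'(1-\tilde h)\,dm'=e^\alpha\int\tilde h(1-h')\,dm\le e^{2\alpha}\tilde Q\le e^{5\alpha}Q .
\]

Finally let $y=\max\{h',\tilde h\}$. By \eqref{eq:power}, $|h'-\tilde h|\le y-y^{1+b}\le by\log(1/y)$. By \eqref{eq:logmean},
\[
(h'-\tilde h)^2\le b^2y(1-y)\le b^2\big(\tilde h(1-\tilde h)+h'(1-h')\big).
\]
Hence $\int(h'-\tilde h)^2dm\le b^2(\tilde Q+e^\alpha Q')$. Together with \eqref{eq:flowstep}, this proves (i).

\paragraph{Part (ii).}
The function $G_\mu$ decreases on $(0,1]$ and increases on $[1,\infty)$. It satisfies
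\begin{equation}\label{eq:G}
\begin{gathered}
G_\mu(r^t)\le G_{2\mu}(r)\quad(0\le t\le2),\qquad G_\mu(r_1r_2)\le\max\{G_{2\mu}(r_1),G_{2\mu}(r_2)\},\\
G_\mu(r)\le\mu|\log r|\,e^{\mu|\log r|}.
\end{gathered}
\end{equation}
The second inequality follows from the first, because $r_1r_2$ lies between $r_1^2$ and $r_2^2$.

Let $\omega=4\mu$, $t=\omega b\le1/5$ and $A=8t^2$. On $(0,\infty)^2$ define
\[
F(u,v)=u^2g(v/u),\qquad g=G_\omega^2 .
\]
The function $F$ is $C^2$ and homogeneous of degree two, and $\nabla F(1,1)=0$. We claim that for every $\rho\in[e^{-\alpha},e^\alpha]$,
\begin{equation}\label{eq:psd}
M=\begin{pmatrix}\rho F_{uu}+A&\frac{1+\rho}2F_{uv}\\[2pt] \frac{1+\rho}2F_{uv}&F_{vv}\end{pmatrix}\quad\text{is positive semidefinite.}
\end{equation}
With $r=v/u$ we have $F_{vv}=g''>0$, $F_{uv}=g'-rg''$ and $F_{uu}=2g-2rg'+r^2g''$. So it suffices to check the sign of
\[
\det M=\rho\,(2gg''-g'^2)+Ag''-\tfrac14(\rho-1)^2(g'-rg'')^2 .
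\]
For $r\le1$ we have $g=\omega^2(1-r)^2$, and $\det M\ge\omega^2(2A-t^2)\ge0$. For $r\ge1$ put $R=r^\omega$, so that $g=(R-1)^2$. Then
\begin{align*}
r^2(2gg''-g'^2)&=4\omega(\omega-1)R(R-1)^3\ge2\omega^2R(R-1)^3,\\
r^2g''&=2\omega^2R^2+2\omega(\omega-1)R(R-1)\ge2\omega^2R^2,\\
r\,|g'-rg''|&=2\omega^2R^2+2\omega(\omega-2)R(R-1)\le4\omega^2R^2 .
\end{align*}
Thus $r^2\det M\ge2\omega^2[\rho R(R-1)^3+8t^2R^2-2t^2R^4]$. For $R\le2$ the second term in the bracket dominates the third. For $R\ge2$ the first term is at least $\rho R^4/8$, and $\rho/8\ge0.9/8>2/25\ge2t^2$. This proves \eqref{eq:psd}.

Now take any two points of $(0,\infty)^2$, and write $[\,\cdot\,]$ for increments between them. Integrating the quadratic form \eqref{eq:psd} along the segment that joins them gives
\[
\rho\,[u][F_u]+[v][F_v]\ge-A[u]^2 .
\]
Apply this to the points $(h(x),\tilde h(x))$ and $(h(y),\tilde h(y))$ with $\rho=\frac{d\Gamma}{d\Gamma'}(x,y)$, and integrate against $\Gamma'/2$:
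\[
\calE\big(h,F_u(h,\tilde h)\big)+\calE'\big(\tilde h,F_v(h,\tilde h)\big)\ge-A\,\calE'(h)\ge-Ae^\alpha qQ .
\]
Both test functions are bounded and vanish at $o$. By \eqref{eq:weak}, \eqref{eq:weaktilde} and Euler's identity $uF_u+vF_v=2F$, the left side equals $-2q\int F(h,\tilde h)\,dm$. Hence
\begin{equation}\label{eq:bellman}
\int h^2G_{4\mu}(\tilde h/h)^2dm\le\tfrac12Ae^\alpha Q\le C\mu^2\alpha^2Q .
\end{equation}

By \eqref{eq:power}, $h'/h=(\tilde h/h)^\chi h^{\chi-1}$ with $\chi\le2$ and $|\chi-1|\le b$. So \eqref{eq:G} gives
\[
G_\mu(h'/h)^2\le G_{4\mu}(\tilde h/h)^2+G_{2\mu}(h^{\chi-1})^2 .
\]
Since $2\mu b\le1/4$, the last inequality of \eqref{eq:G} and \eqref{eq:logmean} with $y=\sqrt h$ give
\[
h^2G_{2\mu}(h^{\chi-1})^2\le4\mu^2b^2h^{3/2}\log^2(1/h)\le16\mu^2b^2\,h(1-h).
\]
Integrating and adding \eqref{eq:bellman} proves (ii). \qed

\subsection{Stability of the Estimated Weights}\label{app:weights}

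In this subsection the parameters are admissible, and we omit the coin in line~\ref{line:floor}. We first study Algorithm~\ref{alg:main} without the limit $T$. Let $h_j,Z_j,Q_j$ belong to ladder $j$ with the weights that the algorithm has computed, and put
\[
A_j=\int e^{-(j+1)U_\X(\theta)/J}h_j(j,\theta)^2\,\pi_0(d\theta),\qquad S_j=Q_j+\eta Z_j,\qquad \hat S_j=\hat Q_j+\eta\hat Z_j .
\]
Call a run of the estimation loop \emph{accurate} if, for every $j$, each of $|\hat Z_j-Z_j|$, $|\hat Q_j-Q_j|$ and $|\hat A_j-A_j|/z_j$ is at most $\xi Z_j$.

A run is accurate with probability at least $1-\delta_0$. To see this, condition on the earlier stages. By Observation~\ref{obs:trip}, stage $j$ uses three empirical averages of independent variables. The average of $4qZ_jW$ has mean $1$. The other two average variables in $[0,1]$, with means $Q_j/Z_j$ and $A_j/(z_jZ_j)$. It suffices that each average be within $\xi/4$ of its mean, and each fails to be with probability at most $2e^{-c\xi^2N}$. For the last two this is Hoeffding's inequality. For the first we use \cite{janson}: a sum of $N$ i.i.d.\ geometric variables on $\{1,2,\dots\}$ exceeds $t$ times its mean (for $t>1$), or falls below it (for $t<1$), with probability at most $e^{-N(t-1-\log t)}$.

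In an accurate run, \eqref{eq:params} gives
\begin{equation}\label{eq:accurate}
|\hat S_j-S_j|\le\tfrac14\Delta S_j,\qquad |\hat A_j-A_j|\le\tfrac18\Delta S_jz_j .
\end{equation}

\begin{lemma}\label{lem:weights}
Suppose the kernels are weakly stable. Consider accurate runs on neighbors $\X,\X'$ with $\min\{\hat S,\hat S'\}\le s$. Then for all $j\le J$,
\[
|\log(z_j/z_j')|\le(1+\sigma/4)\Delta,\qquad S_j,S_j'\le Cs,\qquad |\log(\hat S/\hat S')|\le C\Delta .
\]
The two versions of ladder $j$ are weakly $5\Delta$-close. They are $5\Delta$-close if the kernels are stable.
\end{lemma}

\begin{proof}
Assume $\hat S\le s$, so that $S_j\le2s$ for all $j$. Let $\Lambda=e^{(1+\sigma/4)\Delta}$. Suppose that $z_i$ and $z_i'$ agree within a factor $\Lambda$ for $i\le j$, which holds for $j=0$. The closeness of the two ladders $j$ follows from the description of $\Gamma$ in Appendix~\ref{app:ladder}. Theorem~\ref{thm:stability}(i), applied in both directions, gives $|\log(S_j/S_j')|\le25\Delta$. So $S_j,S_j'\le Cs$, and $\|h_j-h_j'\|\le C\Delta\sqrt s$ in both $L^2(m)$ and $L^2(m')$. These bounds are symmetric in the two runs, so to continue the induction it is enough to prove $z_{j+1}'\le\Lambda z_{j+1}$.

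If $\hat A_j\ge z_j$, then $z_{j+1}'\le z_j'\le\Lambda z_j=\Lambda z_{j+1}$. Otherwise $\hat A_j\le z_{j+1}$. Since $z_j\le ez_{j+1}$, \eqref{eq:accurate} gives $A_j\le(1+C\Delta s)z_{j+1}$. The measure $e^{-(j+1)U_\X/J}\pi_0$ is at most $z_jm$ on level $j$. So the triangle inequality in $L^2$ gives
\[
\sqrt{A_j'}\le e^{\Delta/2}\Big(\sqrt{A_j}+C\Delta\sqrt{sz_j}\Big).
\]
Applying \eqref{eq:accurate} to the primed run, we obtain
\[
\hat A_j'\le e^\Delta(1+C\Delta\sqrt s)\,z_{j+1}\le\Lambda z_{j+1},
\]
because $s\le c\sigma^2$. Also $z_j'/e\le\Lambda z_j/e\le\Lambda z_{j+1}$. As $z_{j+1}'\le\max\{z_j'/e,\hat A_j'\}$, the induction is complete. The bound on $\hat S/\hat S'$ follows from the bound on $S_j/S_j'$ and \eqref{eq:accurate}.
\end{proof}

We turn to line~\ref{line:final}. Each start there either gives up, or leads to the release of a point on level $J$, or leads to another start. By Observation~\ref{obs:trip}, the first two outcomes have laws proportional to $4q\gamma\pi_0$ and $4qh_J(J,\cdot)^2w_J\pi_0$, with the same constant. So this line releases a draw from
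\begin{equation}\label{eq:nu}
\nu=\frac{g\,\pi_0}{\int g\,d\pi_0},\qquad g=\gamma+h^2w,\qquad\text{where now } h=h_J(J,\cdot),\ w=w_J .
\end{equation}

The limit $T$ rarely matters. Each round trip in line~\ref{line:final} gives up with probability $\gamma/(\gamma+Z_J)$. If $Z_J\le1/\eta$, this is at least $\gamma\eta/2\ge\xi^2$. So in that case more than $N$ trips are needed with probability at most $\delta_0$. By the geometric tail bound above, the first $(J+2)N$ trips of the algorithm take more than $T$ steps with probability at most $\delta_0$.

\begin{lemma}\label{lem:reduction}
Suppose the kernels are weakly stable, and let $\X,\X'$ be neighbors. There is a random pair of laws $(P,P')$ such that the output laws on $\X$ and $\X'$, with the limit $T$ in force, are within total variation distance $4\delta_0$ of $\E P$ and $\E P'$. Each realization is either $P=P'=\pi_0$, or
\begin{equation}\label{eq:pair}
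P=a(\hat S)\nu+(1-a(\hat S))\pi_0,\qquad P'=a(\hat S')\nu'+(1-a(\hat S'))\pi_0
\end{equation}
for two runs that satisfy the conclusions of Lemma~\ref{lem:weights}.
\end{lemma}

\begin{proof}
Run the two estimation loops independently. Use \eqref{eq:pair} when the hypotheses of Lemma~\ref{lem:weights} hold, and $P=P'=\pi_0$ otherwise. Inaccurate runs contribute an error of at most $2\delta_0$. The event that the first $(J+2)N$ trips exceed $T$ steps contributes at most $\delta_0$. Given accurate runs with $\hat S,\hat S'>s$, the algorithm passes line~\ref{line:test} with probability at most $\delta_0$. Given accurate runs with $\min\{\hat S,\hat S'\}\le s$, we have $\eta Z_J,\eta Z_J'\le Cs\le1$. Then line~\ref{line:final} needs more than $N$ trips with probability at most $\delta_0$. The last two cases are exclusive, so the total is at most $4\delta_0$.
\end{proof}

\subsection{Proofs of the Privacy Theorems}

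\begin{proof}[Proof of Theorem~\ref{thm:rdp}]
Admissibility and the step count follow by substitution in \eqref{eq:admissible} and \eqref{eq:params}.

Let $\phi(r)=r^\lambda-1-\lambda(r-1)$. This function is convex and nonnegative, and $I_\lambda(P'\|P)=1+\int\phi(dP'/dP)\,dP$. Moreover $\phi\le G_\lambda^2$. For $r\le1$ this holds because $\phi''\le\lambda^2$. For $r\ge1$, with $y=\lambda\log r$, we have $\phi(r)\le e^y-1-y\le(e^y-1)^2$. Fix a pair of the form \eqref{eq:pair}.

\emph{The test.} Write $a(\hat S)=e^{-x}$ and $a(\hat S')=e^{-x'}$. By Lemma~\ref{lem:weights}, $|\log(x'/x)|\le C\Delta$. The function $1-e^{-x}$ is increasing and concave and vanishes at zero, so the two rejection probabilities agree within a factor $e^{C\Delta}$. By \eqref{eq:G}, the value of $I_\lambda$ between the two coins is at most
\[
1+e^{-x}(C\lambda\Delta x)^2e^{C\lambda\Delta x}+(C\lambda\Delta)^2e^{C\lambda\Delta}\le1+C\lambda^2\Delta^2,
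\]
where we used $\lambda\Delta\le c$.

\emph{The released point.} The ratio $Y=g'/g$ is a convex combination of $1$ and $(h'/h)^2w'/w$, with weights $\gamma/g$ and $h^2w/g$. By convexity and \eqref{eq:G},
\[
g\,\phi(Y)\le h^2w\big(G_{4\lambda}(h'/h)^2+G_{2\lambda}(w'/w)^2\big).
\]
We have $|\log(w'/w)|\le3\Delta$ and $Q_J\le Cs\le C\gamma$. Theorem~\ref{thm:stability}(ii) with $\mu=4\lambda$ and $\alpha=5\Delta$ now gives
\[
\E_\nu\phi(Y)\le C\lambda^2\Delta^2\,\frac{Q_J+\int h^2w\,d\pi_0}{\gamma+\int h^2w\,d\pi_0}\le C\lambda^2\Delta^2<\frac14 .
\]
Since $\phi(\E_\nu Y)\le\E_\nu\phi(Y)$ and $\phi(1-1/\lambda)=(1-1/\lambda)^\lambda\ge1/4$, we get $\E_\nu Y\ge1-1/\lambda$. Hence $(\E_\nu Y)^\lambda\ge1/4$. Also $\E_\nu Y^\lambda\le(\E_\nu Y)^\lambda+\E_\nu\phi(Y)$, because $\phi(\E_\nu Y)\ge0$. Therefore
\[
I_\lambda(\nu'\|\nu)=\frac{\E_\nu Y^\lambda}{(\E_\nu Y)^\lambda}\le1+C\lambda^2\Delta^2 .
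\]

\emph{Combining the parts.} By data processing, $I_\lambda(P'\|P)$ is at most the product of these two bounds, and so is at most $1+C\lambda^2\Delta^2$. By joint convexity, the same bound holds for the laws $\gamma\pi_0+(1-\gamma)\E P'$ and $\gamma\pi_0+(1-\gamma)\E P$. By Lemma~\ref{lem:reduction}, the true output laws, with line~\ref{line:floor} restored, are each within $L^1$ distance $8\delta_0$ of these.

All four laws have densities in $[e^{-L},e^L]$ with respect to $\pi_0$. The lower bound comes from line~\ref{line:floor}. For the upper bound, $w\le e^J$ in every run, so $\nu$ has density at most $1+e^J/\gamma$. The limit $T$ adds at most $1$. On the square $[e^{-L},e^L]^2$, the partial derivatives of $(p',p)\mapsto(p')^\lambda p^{1-\lambda}$ are at most $\lambda e^{2\lambda L}$ in absolute value. So passing to the true laws adds at most $16\lambda e^{2\lambda L}\delta_0\le16\lambda\Delta^2$ to $I_\lambda$. We conclude that $D_\lambda\le C\lambda^2\Delta^2/(\lambda-1)\le2C\lambda\Delta^2$.
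\end{proof}

The next two proofs use an elementary fact. For nonnegative $g_1,g_2$, the laws with densities proportional to $g_1$ and $g_2$ are within total variation distance $\int|g_1-g_2|/\int g_2$.

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Admissibility and the step count again follow by substitution. Fix a pair of the form \eqref{eq:pair}. Both $\log a(S)$ and $\log(1-a(S))$ are $\kappa$-Lipschitz in $\log S$. By Lemma~\ref{lem:weights} and $\kappa=c\sigma$, the mixture weights in $P$ and $P'$ agree within a factor $e^{\sigma\Delta/2}$.

Let $\tilde\nu$ have density proportional to $\tilde g=\gamma+h^2w'$. By Lemma~\ref{lem:weights}, the functions
\[
z_J'\tilde g=\gamma z_J'+h^2e^{-U_{\X'}}\qquad\text{and}\qquad z_Jg=\gamma z_J+h^2e^{-U_\X}
\]
agree pointwise within a factor $e^{(1+\sigma/4)\Delta}$. After normalization, $\tilde\nu\le e^{(2+\sigma/2)\Delta}\nu$.

In the norm of $L^2(w'\pi_0)$, Theorem~\ref{thm:stability}(i) gives $\|h-h'\|^2\le Cs$. So the total variation distance between $\tilde\nu$ and $\nu'$ is at most
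\[
\frac{\|h-h'\|\,(2\|h'\|+\|h-h'\|)}{\gamma+\|h'\|^2}\le C\sqrt{s/\gamma}\le\frac\delta2 .
\]
Thus $P'(E)\le e^{(2+\sigma)\Delta}P(E)+\delta/2$ for every event $E$. This is preserved by averaging and by mixing with $\pi_0$. By Lemma~\ref{lem:reduction}, passing to the true output laws adds at most $4(1+e^3)\delta_0\le\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:accuracy}}

Let $m^*$ and $\calE^*$ belong to ladder $j$ with the exact weights, and let $f$ be its mean exit time. If $\psi(o)=0$, then $\calE^*(f,\psi)=\int\psi\,dm^*$. In particular $\calE^*(f)=\int f\,dm^*\le(j+1)\tau$. By Cauchy--Schwarz,
\begin{equation}\label{eq:hardy}
\Big(\int\psi\,dm^*\Big)^2\le(j+1)\tau\,\calE^*(\psi).
\end{equation}

Consider an accurate run. We show by induction that $z_i/\zeta_i\in[1/2,2]$. Suppose this holds for $i\le j$. Then $m\le2m^*$ and $\calE^*\le2\calE$. Take $\psi=1-h_j$ in \eqref{eq:hardy}, and note that $\calE(\psi)=qQ_j\le q\int\psi\,dm$. This gives
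\[
Q_j\le\int(1-h_j)\,dm\le8(j+1)\tau q=(j+1)\eta\le s_*/4 .
\]
Also $Z_j\le2(j+1)\le1/\eta$. Hence $S_j\le3(j+1)\eta$, and $\hat S_j\le s_*$ by \eqref{eq:accurate}. For $j<J$,
\[
|\hat A_j-\zeta_{j+1}|\le|\hat A_j-A_j|+2z_j\int(1-h_j)\,dm\le s_*z_j\le2es_*\zeta_{j+1}\le\zeta_{j+1}/2 .
\]
Now $\zeta_{j+1}=\operatorname{median}\{\zeta_j/e,\zeta_{j+1},\zeta_j\}$, and each argument of the median defining $z_{j+1}$ is within a factor $2$ of the corresponding argument here. This completes the induction.

The run therefore passes line~\ref{line:test} with probability at least $1-\gamma$. In \eqref{eq:nu} we have $\int|g-w|\,d\pi_0\le\gamma+s_*/2\le2\gamma$ and $\int w\,d\pi_0\ge1/2$. Since $w\pi_0$ is proportional to the posterior, $\nu$ is within $4\gamma$ of it. Line~\ref{line:floor} contributes a further $\gamma$, inaccurate runs contribute $\delta_0$, and the limit $T$ contributes $2\delta_0$. The total is at most $6\gamma+3\delta_0\le9\gamma$. \qed

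\subsection{Proof of Theorem~\ref{thm:lower}}

The construction is a variant of the LeadingOnes problem from black-box optimization \cite{droste}. Let
\[
k=\Big\lfloor\frac{\Delta}{3\epsilon}\log\frac{\bar\epsilon}{5\delta}\Big\rfloor,\qquad r=\lceil\log_2(1/\delta)\rceil,\qquad d=kr .
\]
If $k=0$, the right side of the claimed bound is at most $e^{3/5}<4$, and there is nothing to prove. Assume $k\ge1$.

\emph{The model.} Let $\Theta$ be the tree of binary strings of length at most $d$, with $\pi_0(\theta)\propto2^{-|\theta|}$. The proposal moves to the parent with probability $1/2$ and to each child with probability $1/4$, staying put if that vertex does not exist. It is reversible for $\pi_0$.

For $v\in\{0,1\}^d$, let $l(\theta)$ be the length of the longest common prefix of $\theta$ and $v$. Put $n_1=\lceil2d/\Delta\rceil$, $n_2=\lceil2k/\Delta\rceil$ and $n=n_1+n_2$. The data set $\X_v$ has $n_1$ copies of the loss $2(d-k\lfloor l/k\rfloor)/n_1$ and $n_2$ copies of the loss $2(k-(l\bmod k))/n_2$. The data set $\X_v'$ replaces the last $n_2$ records by zero. All losses lie in $[0,\Delta]$, and $B=n\Delta\le6d$. Note that $U_{\X_v}=2(d+k-l)$.

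\emph{$\X_v$ is annealable.} At inverse temperature $\beta$, vertex $\theta$ has weight $p(\theta)=2^{-|\theta|}e^{2\beta l(\theta)}$. The edge to its parent has flow at least $p(\theta)/(2e^2)$, and the parent has weight at most $2p(\theta)$. Along the path from the root to $v$ the weights are monotone. Let $\theta^*$ be the heavier end of this path.

Consider the side of an edge that does not contain $\theta^*$. For an edge off the path, this side is a subtree whose weight is at most $d+1$ times that of its root. For an edge on the path, it consists of at most $d$ path vertices, none heavier than the nearer endpoint of the edge, together with the subtrees that hang from them. In both cases its weight is at most $Cd^2$ times the flow of the edge. Paths in the tree have length at most $2d$. So by Cauchy--Schwarz, $\sum_\theta p(\theta)(f(\theta)-f(\theta^*))^2$ is at most $Cd^3$ times the Dirichlet form of $f$. The spectral gap is thus at least $c/d^3$. By Observation~\ref{obs:gap}, $\X_v$ is $\tau$-annealable with $\tau=Cd^5$. Since $d=O(\log^2(1/\delta))$, both $B$ and $\tau$ are polylogarithmic.

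\emph{On $\X_v$ the mechanism finds $v$.} Under the posterior, the set $\{l=d-i\}$ has $(2/e^2)^i(1+i/2)$ times the mass of $v$. These ratios sum to less than $2/3$ over $i\ge1$. So $v$ has posterior mass above $3/5$, and the mechanism outputs it with probability at least $1/2$.

\emph{On $\X_v'$ it does not.} Suppose that $T+1\le2^{k-1}$, and treat the output as one more query. A query reveals only $\lfloor l/k\rfloor$, the number of leading blocks of length $k$ that it matches. Fix the mechanism's randomness. If it outputs $v$, let $t_1\le\dots\le t_r$ be the first times at which a query matches at least $1,\dots,r$ blocks.

These times determine every answer. If a query matches more blocks than all earlier ones, its answer can be read from the times, and the query itself reveals those blocks of $v$. Otherwise its answer can be computed from the blocks already revealed. So the times determine $v$, and the mechanism succeeds for at most $(T+1)^r$ values of $v$. For uniform $v$, its success probability is at most $(T+1)^r2^{-kr}\le2^{-r}\le\delta$.

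\emph{Group privacy.} The data sets $\X_v$ and $\X_v'$ differ in $n_2\le3k/\Delta$ records, so $e^{n_2\epsilon}\le\bar\epsilon/(5\delta)$. Applying the definition of DP $n_2$ times and averaging over $v$ gives
\[
\frac12\le e^{n_2\epsilon}\Big(\delta+\frac\delta\epsilon\Big)\le\frac{\bar\epsilon}{5\delta}\cdot\frac{2\delta}{\bar\epsilon}=\frac25,
\]
a contradiction. Hence $4(T+1)>2^{k+1}\ge(\bar\epsilon/(5\delta))^{\Delta\log2/(3\epsilon)}$. Since $(\log2)/3>1/5$, the theorem follows. \qed

\end{document}
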